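\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{mathtools}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\C}{\mathrm{C}\mskip 0.4mu}
\newcommand{\cnd}{\mskip 1mu | \mskip 1mu}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Main Result}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{claim}{Claim}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Distribution of Information Distances in a Cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study the pairwise information distances in a set of strings of diameter at most $m$, with no assumption on its density or on the lengths of the strings. We prove that raising a distance threshold by $k$ multiplies the number of pairs within the threshold (diagonal pairs included) by at most $2^k m^{O(1)}$. It follows that, up to factors polynomial in $m$, every such set has the same cumulative distribution of distances as some set of $m$-bit strings. It also follows that among any $2^\ell\ge2$ of its members there are two at distance at most $m-\ell+O(\log m)$, which is optimal up to the logarithmic term.
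\end{abstract}

\section{Introduction}

The \emph{information distance} of Bennett et al.\ \cite{bennett} measures how many bits are needed to obtain each of two strings from the other. One of its basic properties is that a ball of radius $r$ contains about $2^r$ strings. This is a property of the whole space of strings. In applications such as clustering by compression \cite{cilibrasi}, one sees only a finite set of objects and the table of their pairwise distances. The size of a ball bounds the number of small entries in this table from above. It does not tell us whether any small entries must occur.

Romashchenko \cite{rom2003,rom2022} described the \emph{dense clusters}, that is, the sets of diameter $m$ with nearly $2^m$ elements. The members of such a set share a core, and each member is obtained from the core by adding about $m$ bits. For sparser sets, say those of cardinality $2^{m/2}$, this description is false. We ask what the distances in an arbitrary cluster can look like. The simplest case of the question is whether a large cluster can be \emph{equilateral}: are there $2^{\Omega(m)}$ strings whose pairwise distances all equal $m+O(\log m)$?

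We show that an equilateral cluster has only polynomially many elements. This follows from a general law of growth. In any cluster of diameter $m$, when the radius of a typical ball increases by $k$, the number of members in the ball increases at most $2^km^{O(1)}$ times. We also prove a converse, and so we describe, up to polynomial factors, all possible cumulative distributions of distances in a cluster.

The closest earlier result is Epstein's \emph{Kolmogorov birthday paradox} \cite{epstein-birthday}, which continues \cite{epstein-levin,epstein-sets}. It says that a cluster $S$ of diameter $m$ with $2^\ell$ elements contains distinct $x,y$ such that the complexity of $y$ given $x$ is at most $\max\{m-2\ell,0\}+\mathrm{I}(S:\mathcal H)$, up to logarithmic terms. Here $\mathrm{I}(S:\mathcal H)$ is the mutual information between $S$ and the halting sequence. This term can be large enough to make the bound vacuous. We find the optimal bound that holds for \emph{all} clusters: it is $m-\ell+O(\log m)$, and it applies to both conditional complexities at once. Other geometric properties of the information distance, mostly concerning embeddings of metric spaces, were studied recently by Hutter \cite{hutter} and Hou \cite{hou}.

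As in \cite{rom2022}, our error terms do not depend on the lengths or complexities of the strings. This is not automatic. Several natural statements hold with an error logarithmic in the complexities of the strings and fail with an error logarithmic in their distances \cite{ver-vyugin,vyugin}.

\paragraph{Notation and standard facts about Kolmogorov complexity}
We write $\C(x)$ and $\C(x\cnd y)$ for plain complexity and plain conditional complexity, see \cite{suv}, and we let
\[
\dist(x,y)=\max\{\C(x\cnd y),\C(y\cnd x)\}.
\]
Logarithms are binary. The constants in $O(\cdot)$ depend only on the choice of the optimal programming language and the encoding of tuples. Throughout the paper, $m\ge2$ is an integer.

We use three standard facts. First, for each $x$ there are fewer than $2^{r+1}$ strings $y$ with $\C(y\cnd x)\le r$. Second, an element of a set with at most $N$ elements that can be enumerated given $x$ is specified, given $x$, by the enumerating program and $\lceil\log N\rceil$ more bits. Third, the Kolmogorov--Levin theorem holds in the conditional form
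\begin{equation}\label{eq:chain}
\C(u,v\cnd z)=\C(u\cnd z)+\C(v\cnd u,z)+O\big(\log(\C(u\cnd z)+\C(v\cnd z)+2)\big),
\end{equation}
with a constant independent of $z$.

\section{Growth of balls with respect to the information distance}\label{s:growth}

\begin{definition}
A nonempty set of strings $S$ is a \emph{cluster of diameter at most $m$} if $\dist(x,y)\le m$ for all distinct $x,y\in S$. Following \cite{rom2022}, we call it an \emph{$(m,\ell)$-cluster} if in addition $\#S\ge2^\ell$.
\end{definition}

Such a set has at most $2^{m+1}$ elements. The main theorem of \cite{rom2022} says that every $(m,m-d)$-cluster lies in a \emph{daisy}: there is a string $z$, the \emph{core}, such that $\C(z\cnd x)=O(d+\log m)$ and $\C(x\cnd z)\le m+O(d+\log m)$ for all members $x$. The simplest example is the cube $\{0,1\}^m$, whose core is empty.

A sparse cluster need not resemble a subset of the cube. Let $(u,v)$ be a random incident pair consisting of a line and a point in the plane over a field with $2^n$ elements. With logarithmic precision, $\C(u)=\C(v)=2n$ and $\dist(u,v)=n$. Moreover, $\C(z)\le2\C(z\cnd u)+2\C(z\cnd v)+O(\log n)$ for all $z$, see \cite[Chapter~11]{suv}. The pairs $\langle u,w\rangle$ and $\langle v,w\rangle$ with $w\in\{0,1\}^n$ form a cluster of diameter about $2n$. If $z$ has logarithmic complexity given each member, then $z$ itself has logarithmic complexity, so some members have complexity about $3n$ given $z$.

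Can the difference between such clusters and subsets of the cube be detected by counting distances? We need notation for these counts.

\begin{definition}
For a finite set of strings $S$, a string $x$ (not necessarily in $S$), and an integer $r\ge0$, let
\[
N_S(x,r)=\#\big(\{x\}\cup\{y\in S:\dist(x,y)\le r\}\big),
\qquad
P_S(r)=\sum_{x\in S}N_S(x,r).
\]
\end{definition}

Thus $P_S(r)$ counts the ordered pairs of members that are equal or at distance at most $r$. Always $N_S(x,r)\ge1$ and $P_S(r)\ge\#S$.

In a subset of the cube, close pairs are forced by the pigeonhole principle. Two strings with the same first $k$ bits are at distance at most $m-k+O(1)$, and at least a $2^{-k}$ fraction of all pairs have this property. In a general cluster we could fix a member $w$ and apply this argument to the programs that produce the other members from $w$. However, this only bounds $\C(y\cnd x,w)$, and to specify $w$ given $x$ we may need another $m$ bits. Nevertheless, the conclusion remains true, and it holds at every scale.

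\begin{theorem*}[informal version]
Inside every cluster of diameter $m$, increasing the radius by $k$ enlarges a typical ball at most $2^k$ times, up to a factor polynomial in $m$.
\end{theorem*}

The formal statement needs only a bound on the cardinality of the set, and it allows centers outside the set.

\begin{theorem}[\textbf{main result}, the formal version]\label{th:main}
There is a constant $c$ with the following property. For every $m\ge2$ and every set $S$ of at most $2^{m+1}$ strings, one can assign to each string $x$ a number $\Delta(x)\ge0$ so that $\sum_x\Delta(x)\le\#S$ and
\[
N_S(x,r+k)\le m^c\,2^k\,\big(N_S(x,r)+\Delta(x)\big)
\]
for all strings $x$ and all integers $r,k\ge0$ with $r+k\le m$.
\end{theorem}

There are two convenient ways to eliminate $\Delta$. Summing over $x\in S$, we obtain
\begin{equation}\label{eq:pairs}
P_S(r+k)\le2m^c\,2^k\,P_S(r)\qquad(r+k\le m).
\end{equation}
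If $S$ has diameter at most $m$, then $P_S$ is constant from $m$ on, and the restriction $r+k\le m$ can be dropped. Alternatively, by Markov's inequality, for every $t\ge0$ all strings $x$, with at most $2^{-t}\#S$ exceptions, satisfy
\begin{equation}\label{eq:points}
N_S(x,r+k)\le2m^c\,2^{k+t}\,N_S(x,r)\qquad\text{whenever }r+k\le m.
\end{equation}

\begin{proof}
Each string $x$ will enumerate its neighbors and mark about a $2^{-k}$ fraction of them. A marked neighbor has a description given $x$ that is about $k$ bits shorter. We need $S$ to receive its fair share of the marks. Random marks, which are the starting point of \cite{epstein-birthday}, are fair to any set chosen in advance. Here the marks must be computable, the set $S$ may depend on them, and the graph is infinite and is revealed gradually. Our first lemma handles this situation.

Fix integers $M\ge2$ and $K\ge1$, and let $Q=240M^2$. A finite or infinite sequence $E_1,E_2,\ldots$ of sets of strings is \emph{$M$-bounded} if each term has at most $2^M$ elements and each string belongs to at most $2^M$ terms. Given subsets $F_i\subseteq E_i$, we say that step $i$ is \emph{unfair} to a set $B$ if
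\[
\#(E_i\cap B)\ge KQ\qquad\text{and}\qquad\#(F_i\cap B)<\frac{\#(E_i\cap B)}{2K}.
\]

\begin{lemma}[Fair marking]\label{lem:marking}
There is an algorithm that, given $M$ and $K$, reads an $M$-bounded sequence of sets, each presented as a list, and after reading $E_i$ outputs a subset $F_i\subseteq E_i$ with $\#F_i\le2\,\#E_i/K$. It guarantees that for every set $B$ of at most $2^M$ strings,
\[
\sum_{i\text{ unfair to }B}\#(E_i\cap B)\le500M^4K\,\#B.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:marking}]
We use exponential weights in the manner of Erd\H os and Selfridge \cite{erdos-selfridge}. One sum of weights over all strings would be infinite, so every string keeps a separate sum for its own neighborhood.

\emph{The algorithm.} Let $G_i$ be the graph on all strings in which two distinct strings are adjacent if they lie in a common $E_j$ with $j\le i$. A vertex together with its neighbors forms a set of at most $2^{2M}$ strings. Put
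\[
R=2M+1,\qquad n=2^{2MR},\qquad H=2^Mn.
\]
Then $\log n\le5M^2$ and $2\log H\le11M^2$. Let $U_i(z)$ be the ball of radius $R$ around $z$ in the graph $G_i$. These balls increase with $i$, and their union $U(z)$ has at most $n$ elements. Call $z$ \emph{active} at step $i$ if $U_i(z)$ meets $E_i$. At most $H$ strings are active at each step, and each string is active at most $H$ times.

Number the elements of $U(z)$ by $1,2,\ldots$ in the order in which they enter the balls $U_i(z)$, breaking ties lexicographically. For $J\subseteq\{1,\ldots,n\}$, let $J_i(z)$ consist of the elements of $U_i(z)$ whose numbers lie in $J$. The string $z$ keeps a weight for each $J$, initially $n^{-\#J}$. Its initial total weight is $(1+1/n)^n<e$. If step $i$ is unfair to $J_i(z)$, the weight of $J$ is multiplied by $2^{\lfloor\mu/8\rfloor}$, where
\[
\mu=\#(E_i\cap J_i(z))/K.
\]
Otherwise the weight does not change. In particular, only active strings change their weights.

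At step $i$ the algorithm chooses the first subset $F_i\subseteq E_i$ such that $\#F_i\le2\,\#E_i/K$ and the total weight of each active string is multiplied by at most $1+1/H$. These are finitely many comparisons of computable rational numbers.

To see that such a subset exists, put each element of $E_i$ into $F_i$ independently with probability $1/K$. Fix $z$ and $J$. If $\mu<Q$, the weight does not change. If $\mu\ge Q$, then by the Chernoff bound the step is unfair to $J_i(z)$ with probability at most $e^{-\mu/8}$. So the expected increase of this weight is at most its current value times
\[
(2/e)^{\mu/8}\le2^{-\mu/20}\le2^{-12M^2}.
\]
By Markov's inequality, the total weight of $z$ is multiplied by more than $1+1/H$ with probability at most $H2^{-12M^2}$. This happens for some active $z$ with probability at most $H^22^{-12M^2}<1/4$. The bound on $\#F_i$ fails with probability at most $1/2$. Hence a suitable $F_i$ exists.

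It follows that the total weight of every string always stays below $e(1+1/H)^H<8$. This gives a local form of the lemma.

\begin{claim}
Let $T\subseteq U(z)$, and let $I$ be a set of steps $i$ that are unfair to $T$ and satisfy $E_i\cap T\subseteq U_i(z)$. Then $\sum_{i\in I}\#(E_i\cap T)\le96M^2K\,\#T$.
\end{claim}

\begin{proof}
We may assume that $T$ is nonempty. Let $J$ be the set of numbers of its elements. For $i\in I$ we have $E_i\cap J_i(z)=E_i\cap T$, so step $i$ is unfair to $J_i(z)$. It multiplies the weight of $J$ by $2^{\lfloor\mu/8\rfloor}\ge2^{\mu/16}$. This weight starts at $n^{-\#T}$, never decreases, and stays below $8$. Therefore
\[
\frac1{16K}\sum_{i\in I}\#(E_i\cap T)\le3+\#T\log n\le6M^2\,\#T.\qedhere
\]
\end{proof}

\emph{Passing to an arbitrary set $B$.} We cannot simply take $T=B$. Even if $B$ eventually lies in one ball, the edges that make it so may appear after the unfair steps. Instead we distribute the unfair steps among centers that are nearby when these steps occur. We select the centers using a random order, as in Cohen's least-element lists \cite{cohen}.

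Only finitely many steps are unfair to $B$, since each of them involves an element of $B$. For each such step, write $e_i=E_i\cap B$ and fix $u_i\in e_i$. Let $A_i(u,\rho)$ be the intersection of $B$ with the ball of radius $\rho$ around $u$ in $G_i$. Since $\#B\le2^M$, we can fix $\rho_i\in\{0,2,\ldots,2M\}$ such that
\[
\#A_i(u_i,\rho_i+2)\le2\,\#A_i(u_i,\rho_i).
\]
Now order $B$ uniformly at random. Let $z_i$ be the least element of $A_i(u_i,\rho_i+2)$, and call the step \emph{assigned} if $z_i\in A_i(u_i,\rho_i)$. Each unfair step is assigned with probability at least $1/2$.

Every $u\in e_i$ is equal or adjacent to $u_i$ in $G_i$, so
\[
A_i(u_i,\rho_i)\subseteq A_i(u,\rho_i+1)\subseteq A_i(u_i,\rho_i+2).
\]
Hence, for an assigned step, $z_i$ is the least element of $A_i(u,\rho_i+1)$ for every $u\in e_i$. As $\rho_i+1\le R$, we also get $e_i\subseteq U_i(z_i)$.

For $z\in B$, let $T_z$ be the union of the sets $e_i$ over the assigned steps with $z_i=z$. For these steps $e_i\subseteq T_z\subseteq B$, so $E_i\cap T_z=e_i$ and the step is unfair to $T_z$. Applying the Claim to each $z$, we obtain
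\begin{equation}\label{eq:assigned}
\sum_{i\text{ assigned}}\#e_i\le96M^2K\sum_{z\in B}\#T_z .
\end{equation}

It remains to bound the expectation of the right-hand side. If $u\in T_z$, then $z$ is the least element of $A_i(u,\rho)$ for some $i$ and some odd $\rho\le2M+1$. For fixed $u$ and $\rho$, the sets $A_i(u,\rho)$ increase with $i$ and do not depend on the random order. List their elements in order of appearance, with ties broken in a fixed way. The $j$th element of this list can be the least element of one of the sets only if it is less than the $j-1$ elements listed before it. This has probability $1/j$. So the expected number of different least elements is at most $1+\ln\#B\le M+1$. There are $M+1$ values of $\rho$, and therefore the expectation of $\sum_z\#T_z$ is at most $(M+1)^2\#B$. Taking expectations in \eqref{eq:assigned}, we get
\[
\sum_{i\text{ unfair to }B}\#e_i\le192M^2(M+1)^2K\,\#B\le500M^4K\,\#B.\qedhere
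\]
\end{proof}

Marking reduces $\C(y\cnd x)$, but we must also reduce $\C(x\cnd y)$. So we need to control the difference
\[
\delta(x,y)=\C(y\cnd x)-\C(x\cnd y).
\]
The usual formula $\delta(x,y)\approx\C(y)-\C(x)$ has an error that depends on the complexities of the strings. We replace it with a consequence of \eqref{eq:chain}.

\begin{lemma}[Symmetry of information in a triangle]\label{lem:triangle}
If the pairwise distances between $x,y,w$ are at most $q$, where $q\ge2$, then
\[
\delta(x,y)=\delta(w,y)-\delta(w,x)+O(\log q).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:triangle}]
Let $\tau=\langle x,y,w\rangle$. For any two components $u,v$ of this triple, \eqref{eq:chain} gives $\C(\tau\cnd u)=\C(v\cnd u)+\C(\tau\cnd u,v)+O(\log q)$. Exchanging $u$ and $v$ and subtracting, we get $\delta(u,v)=\C(\tau\cnd u)-\C(\tau\cnd v)+O(\log q)$. Now substitute this expression for each of the three values of $\delta$.
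\end{proof}

\begin{lemma}[Covering by sets with almost constant $\delta$]\label{lem:cover}
Let $\#S\le2^{m+1}$. There is a family $\mathcal B$ of subsets of $S$ with $\sum_{B\in\mathcal B}\#B\le2\,\#S$ and the following property. For every string $x$, the set $S_x=\{y\in S:\dist(x,y)\le m\}$ is covered by $O(m^2)$ members of $\mathcal B$, on each of which the function $y\mapsto\delta(x,y)$ varies by at most $O(\log m)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We use the covering procedure of Awerbuch and Peleg \cite{awerbuch-peleg}. Initially all nonempty sets of the form $S_x$ are \emph{available}; there are finitely many of them. In one round, we start with an available set $Y$ and let $Z$ be the union of all available sets that meet $Y$. As long as $\#Z>2\,\#Y$, we replace $Y$ by $Z$ and recompute $Z$. When $\#Z\le2\,\#Y$, we output $Z$ and declare all sets that meet $Y$ unavailable. We repeat such rounds until no set is available.

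Every nonempty $S_x$ is contained in an output set. The final sets $Y$ of different rounds are disjoint, because each is a union of sets available in its round. So the output sets have total size at most $2\,\#S$.

Consider one round, and fix an element $w$ of its starting set. The set $Y$ is replaced at most $m$ times. Any two elements of $S_x$ are joined through $x$ by two steps of information distance at most $m$. Hence every element of $Z$, and every $x$ with $\emptyset\ne S_x\subseteq Z$, is joined to $w$ by $O(m)$ such steps. Concatenating the programs along these chains, we see that all these strings have pairwise distances $O(m^2)$.

Split $Z$ into $O(m^2)$ classes according to the value of $\delta(w,y)$, and put these classes into $\mathcal B$. If $\emptyset\ne S_x\subseteq Z$, then by Lemma~\ref{lem:triangle} the function $\delta(x,y)$ varies by $O(\log m)$ on each class.
\end{proof}

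We can now prove the theorem. Let $M=2m+1$. For $0\le a\le m$, put
\[
L_a(x)=\{y:\C(y\cnd x)\le a\text{ and }\C(x\cnd y)\le m\}.
\]
Given $m$ and $a$, we enumerate these lists for all $x$ in parallel, without repetitions. We never know that a list is complete, so we cut it into dyadic pieces (a standard device, compare \cite{ver-vit}). A \emph{block} of $x$ consists of the elements of $L_a(x)$ in positions $p2^j+1,\ldots,(p+1)2^j$, where $p\ge0$ and $0\le j\le a$. Whenever all positions of a block are filled, we append it to a sequence $E_1,E_2,\ldots$ and record its owner $x$. Since $\#L_a(x)<2^{a+1}$, the full list $L_a(x)$ is a union of at most $m+1$ completed blocks.

This sequence is $M$-bounded. Indeed, a block has at most $2^m$ elements, and each string belongs to fewer than $2^{m+1}$ lists and to at most $m+1$ blocks of each list.

For each $s\in\{0,\ldots,m\}$, we apply Lemma~\ref{lem:marking} to this sequence with $K=2^s$, and call this the \emph{run} $(a,s)$. A string $y$ is \emph{marked for $x$} in this run if $y\in F_i$ for some block $E_i$ of $x$. The blocks of $x$ have total size at most $(m+1)2^{a+1}$. So at most $(m+1)2^{a-s+2}$ strings are marked for $x$, and we can enumerate them given $x,m,a,s$. Therefore
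\begin{equation}\label{eq:marked}
\C(y\cnd x)\le a-s+O(\log m)\qquad\text{if $y$ is marked for $x$ in the run $(a,s)$.}
\end{equation}
Note that the runs do not depend on $S$.

Take the family $\mathcal B$ from Lemma~\ref{lem:cover}. Let $u_{a,s}(x,B)$ be the sum of $\#(E_i\cap B)$ over the steps of the run $(a,s)$ that are unfair to $B$ and process a block of $x$. Define
\[
\Delta(x)=\frac1{1000M^4(m+1)^2}\sum_{a,s=0}^m\ \sum_{B\in\mathcal B}2^{-s}u_{a,s}(x,B).
\]
Lemma~\ref{lem:marking} gives $\sum_x2^{-s}u_{a,s}(x,B)\le500M^4\,\#B$. Hence $\sum_x\Delta(x)\le\#S$.

Fix $x,r,k$ with $r+k\le m$. Let $s=k+\lceil c_1\log m\rceil$, where the constant $c_1$ is chosen below. If $s>m$, then $r<\lceil c_1\log m\rceil$, and the bound $N_S(x,r+k)\le2^{r+k+1}$ is enough. So assume that $s\le m$. We may also assume that the set
\[
Y=\{y\in S:\dist(x,y)\le r+k\}
\]
is nonempty. By Lemma~\ref{lem:cover}, there is $B\in\mathcal B$ such that $\#Y\le O(m^2)\,\#(Y\cap B)$ and $\delta(x,y)$ varies by $O(\log m)$ on $B$. Choose $y_0\in Y\cap B$ with the largest value of $\C(y_0\cnd x)$, and let $a$ be this value. Then $Y\cap B\subseteq L_a(x)$. So in the run $(a,s)$ some block $E_i$ of $x$ satisfies
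\begin{equation}\label{eq:block}
\#Y\le O(m^3)\,\#(E_i\cap B).
\end{equation}

Let $y\in F_i\cap B$. By \eqref{eq:marked} and the choice of $B$,
\begin{align*}
\C(y\cnd x)&\le\C(y_0\cnd x)-s+O(\log m),\\
\C(x\cnd y)&=\C(y\cnd x)-\delta(x,y_0)+O(\log m)\le\C(x\cnd y_0)-s+O(\log m).
\end{align*}
Thus $\dist(x,y)\le r+k-s+O(\log m)$. Since $s\le m$, the constant in this estimate does not depend on $c_1$. We choose $c_1$ so large that $\dist(x,y)\le r$. Then $\#(F_i\cap B)\le N_S(x,r)$.

There are three possibilities. If $\#(E_i\cap B)<2^sQ$, this number is already small. If step $i$ is unfair to $B$, then $\#(E_i\cap B)\le u_{a,s}(x,B)$. In the remaining case, $\#(E_i\cap B)\le2^{s+1}\#(F_i\cap B)$. In all three cases,
\[
\#(E_i\cap B)\le2^s\big(Q+O(m^6)\,\Delta(x)+2N_S(x,r)\big).
\]
We combine this with \eqref{eq:block}. Since $N_S(x,r+k)\le\#Y+1$, $N_S(x,r)\ge1$, and $2^s\le2^km^{O(1)}$, the theorem follows.
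\end{proof}

\section{Clusters and the distribution of distances}\label{s:clusters}

We first show that the law of growth is the only restriction besides monotonicity. Call a function $f\colon\{0,\ldots,m\}\to\mathbb Z$ \emph{admissible} if $f(0)=0$ and $f(r)-f(r-1)\in\{0,1\}$ for $1\le r\le m$.

\begin{theorem}\label{th:profiles}
\textup{(a)} For every cluster $S$ of diameter at most $m$ there is an admissible $f$ such that
\[
\log\big(P_S(r)/\#S\big)=f(r)+O(\log m)\qquad\text{for }0\le r\le m.
\]
\textup{(b)} For every admissible $f$ there is a set $S\subseteq\{0,1\}^m$ with $2^{f(m)-2}\le\#S\le2^{f(m)}$ such that
\[
\log N_S(x,r)=f(r)+O(\log m)\qquad\text{for all }x\in S\text{ and }0\le r\le m.
\]
\end{theorem}

\begin{proof}
(a) The function $g(r)=\log(P_S(r)/\#S)$ is nondecreasing, and $0\le g(r)\le r+1$. Put $f(0)=0$ and $f(r)=\min\{f(r-1)+1,\lfloor g(r)\rfloor\}$. By induction, $f\le g$ and $f$ is admissible. Each value $f(r)$ equals either $r$ or $\lfloor g(j)\rfloor+r-j$ for some $j\le r$. In both cases $f(r)\ge g(r)-O(\log m)$; in the second case this is \eqref{eq:pairs}.

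(b) Number the bit positions $m,\ldots,1$ from left to right. Call position $j$ \emph{free} if $f(j)=f(j-1)+1$, and \emph{forced} otherwise. Choose an independent random bit $\beta(v)$ for every string $v$ of length less than $m$. Let $S_0$ consist of the $m$-bit strings in which every forced bit equals $\beta(v)$, where $v$ is the prefix before this bit.

There is one element of $S_0$ for each assignment of the free bits, so $\#S_0=2^{f(m)}$. For each $r$, group the elements that agree outside the last $r$ positions into \emph{$r$-classes}. Every $r$-class has $2^{f(r)}$ elements, and their pairwise distances are at most $r+O(1)$.

Fix an assignment of the free bits, and condition on the value $x$ of the corresponding element. This fixes $\beta$ only on prefixes of $x$. Let $y$ be an $m$-bit string whose leftmost difference from $x$ is in a position $j>r$. If $j$ is forced, then $y\notin S_0$. If $j$ is free, there are $j-f(j)\ge r-f(r)$ forced positions to its right, and the prefixes of $y$ before them are not prefixes of $x$. So $y\in S_0$ with probability at most $2^{f(r)-r}$. Fewer than $2^{r+1}$ strings are within distance $r$ of $x$. Adding the $r$-class of $x$, we see that the expectation of $N_{S_0}(x,r)$ is at most $3\cdot2^{f(r)}$.

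We can therefore fix $\beta$ so that the average over $x\in S_0$ of $\sum_{r=0}^m2^{-f(r)}N_{S_0}(x,r)$ is at most $3(m+1)$. Delete the elements for which this sum exceeds $6(m+1)$. At least half of $S_0$ remains. Next, as long as some $r$-class has a positive number of remaining elements that is less than $2^{f(r)}/(4m+4)$, delete these elements. Each class is emptied at most once, so this second stage deletes at most a quarter of $S_0$.

The resulting set $S$ has at least $2^{f(m)-2}$ elements, and every $x\in S$ satisfies
\[
N_S(x,r)\le6(m+1)\,2^{f(r)},\qquad N_S(x,r+O(1))\ge2^{f(r)}/(4m+4).
\]
Since $f$ is admissible and $N_S(x,r)\ge1$, these bounds give the assertion.
\end{proof}

Together, the two parts answer the question of Section~\ref{s:growth}. With logarithmic precision, counting the pairs within each distance cannot distinguish a cluster from a subset of the cube.

\begin{corollary}\label{cor:cube}
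For every cluster $S$ of diameter at most $m$ there is a set $S'\subseteq\{0,1\}^m$ such that $\log\#S'=\log\#S+O(\log m)$ and $\log P_{S'}(r)=\log P_S(r)+O(\log m)$ for all $r\ge0$.
\end{corollary}

\begin{proof}
Apply part (b) to the function $f$ from part (a). Since $P_S(m)=(\#S)^2$, we have $f(m)=\log\#S+O(\log m)$. This proves the claim about cardinalities and the claim for $r\le m$. For $r>m$, use $P_S(r)=(\#S)^2$ and $P_{S'}(m)\le P_{S'}(r)\le(\#S')^2$.
\end{proof}

Next we find the smallest distance that every cluster must contain.

\begin{corollary}[The closest pair]\label{cor:pair}
Every $(m,\ell)$-cluster with $\ell\ge1$ contains distinct strings $x,y$ with
\[
\dist(x,y)\le m-\ell+O(\log m).
\]
Conversely, for integers $1\le\ell<m$ there is an $(m+O(1),\ell)$-cluster in which $\C(y\cnd x)\ge m-\ell-1$ for all distinct $x,y$.
\end{corollary}

\begin{proof}
Let $\rho$ be the least distance between distinct members of the cluster $S$. If $\rho=0$, we only need $\ell\le m+1$. Otherwise $P_S(\rho-1)=\#S$ and $P_S(m)=(\#S)^2$. So \eqref{eq:pairs} gives $2^\ell\le\#S\le2m^c\,2^{m-\rho+1}$.

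For the converse, join two distinct $m$-bit strings by an edge if one of them has complexity less than $m-\ell-1$ given the other. The average degree of this graph is at most $2^{m-\ell}-2$. By Tur\'an's theorem, it has an independent set of size at least $2^\ell$.
\end{proof}

In particular, a set whose pairwise distances all lie in $[m-k,m]$ has at most $2^km^{O(1)}$ elements. For $k=O(\log m)$ this is the polynomial bound on equilateral clusters promised in the introduction. The converse shows that the halting term in Epstein's bound cannot simply be omitted: without it, the saving drops from $2\ell$ to $\ell$.

We also obtain a meaning for the gap $m-\ell$, which measures the density of a cluster in \cite{rom2022}. A cluster can be listed so that each member is described by its difference from the previous one, at an average cost of about $m-\ell$ bits.

\begin{corollary}
The members of every $(m,\ell)$-cluster with $\ell\ge1$ can be ordered so that the average distance between consecutive members is at most $m-\ell+O(\log m)$.
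\end{corollary}

\begin{proof}
Let the cluster have $n$ members, and start with $n$ paths of one vertex each. When $j\ge2$ paths remain, choose one endpoint of each path and join the closest two of these endpoints. By Corollary~\ref{cor:pair}, the new edge has length at most $m-\log j+O(\log m)$. At the end we have a single path. The average of $\log j$ over $j=2,\ldots,n$ is at least $\log n-\log e\ge\ell-\log e$.
\end{proof}

The example in Corollary~\ref{cor:pair} shows that this bound is also optimal up to the logarithmic term.

\section{Discussion}

Bennett et al.\ \cite[Section~IX]{bennett} estimated the sizes of balls in the whole space and observed that most pairs in a set of low complexity are far apart. Theorem~\ref{th:main} gives a bound in the opposite direction, and it assumes nothing about the complexity of the set. Let us check that its error terms are needed.

The trade-off in \eqref{eq:points} between the number of exceptional centers and the extra factor $2^t$ is optimal up to a polynomial factor. For $3\le t\le\ell$, let $S$ consist of the $\ell$-bit strings $y$ such that $\C(y\cnd x)\ge t-2$ for all $x$ of length $\ell-t$. This condition excludes fewer than $2^{\ell-2}$ strings. Each of the $2^{\ell-t}\ge2^{-t}\#S$ centers $x$ has $N_S(x,t-3)=1$ and $N_S(x,\ell+O(1))\ge2^{\ell-1}$. So its ball grows at least $2^{k+t-O(1)}$ times when the radius increases by $k=\ell-t+O(1)$.

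The polynomial factor cannot be replaced by a constant either, even in the averaged bound \eqref{eq:pairs}.

\begin{proposition}
There is a constant $k$ such that, for infinitely many $m$, some cluster $S$ of diameter at most $m$ and some $r\ge0$ satisfy $P_S(r+k)\ge\Omega(m^{1/4})\,P_S(r)$.
\end{proposition}

\begin{proof}
For an integer $p\ge2$, let $q=2^{2p^2}$ and $b=p^2+p+1$. Encode the vectors of $\mathbb F_q^b$ as strings of length $b\log q=\Theta(p^4)$. This length determines $p$, and we use a representation of the field computable from $p$. Put $r=(b-1)\log q-3$. Two nonzero orthogonal vectors are at distance at most $r+k$ for a constant $k$, since each lies in the hyperplane determined by the other.

Call two vectors \emph{close} if they are equal or at distance at most $r$. Each vector is close to at most $q^{b-1}/4$ vectors. Call a pair \emph{suitable} if its vectors are nonzero, orthogonal, and not close. A uniformly random pair is suitable with probability at least
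\[
(1-q^{-b})\big(\tfrac34q^{b-1}-1\big)q^{-b}\ge\frac1{2q}.
\]
Choose $x_1,\ldots,x_p,y_1,\ldots,y_p$ independently and uniformly. By two applications of Jensen's inequality, all $p^2$ pairs $(x_i,y_j)$ are suitable with probability at least $(2q)^{-p^2}$.

The vectors $x_1,\ldots,x_p$ are linearly dependent with probability at most $q^{p-b}$. For any linearly independent values of these vectors, all pairs $(x_i,y_j)$ are orthogonal with probability $q^{-p^2}$. So the probability that all these pairs are orthogonal and $x_1$ is close to $x_2$ is at most
\[
q^{p-b}+\frac1{4q}\,q^{-p^2}\le2q^{-p^2-1}.
\]
The same bound holds for any two of the $x_i$ and for any two of the $y_j$. There are fewer than $p^2$ such choices, and $2p^2q^{-p^2-1}<(2q)^{-p^2}$. Hence for some outcome all pairs $(x_i,y_j)$ are suitable and no two of the $2p$ vectors are close. These vectors form a cluster $S$ of diameter at most $m=b\log q+O(1)$, with $P_S(r)=2p$ and $P_S(r+k)\ge2p^2$.
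\end{proof}

Two questions remain open. For an arbitrary finite set $S$, inequality \eqref{eq:pairs} has an extra factor polynomial in $r+k$ and $\log\#S$. We do not know whether the dependence on $\#S$ can be removed. It matters only when $\log\#S$ is superpolynomial in the radius.

The second question concerns close triples and larger subsets. For $\ell\ge2$, applying \eqref{eq:points} and then Corollary~\ref{cor:pair} inside a ball gives three members of an $(m,\ell)$-cluster with pairwise distances at most $m-\ell/2+O(\log m)$. For a subset of the cube, the pigeonhole principle gives $m-\ell+O(1)$. We do not know whether the latter bound holds for all clusters with logarithmic precision. More generally, there is an analogue of Borsuk's problem: can every cluster of diameter $m$ be split into $2^km^{O(1)}$ clusters of diameter at most $m-k$? Theorem~\ref{th:main} shows that the close pairs needed for such a partition exist in the right number, but our proof does not arrange them into subclusters.

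\end{document}
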